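\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\ls}{\leqslant}
\newcommand{\gs}{\geqslant}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\per}{\operatorname{Per}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H^1}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Convergence and non-convergence of the rescaled velocities of particles settling in a Bingham fluid}
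\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study rigid particles settling in an anti-plane exchange flow of a Bingham fluid, as the yield number increases to its critical value. For Lipschitz geometries, Iglesias, Mercier and Scherzer proved that the rescaled velocities converge along subsequences to eigenfunctions of a constrained total variation problem. We show that the subsequences cannot be avoided. For every $N\gs2$ there are $N$ particles in a circular pipe, with boundaries of class $C^{1,\alpha}$ for all $\alpha<1$, such that the normalized eigenfunctions form a simplex of dimension $N-1$ and each of them is a subsequential limit. Every particle switches between sinking and rising infinitely often. Such examples exist for every modulus of continuity of the normal that is weaker than Lipschitz. This is sharp: if all boundaries are of class $C^{1,1}$, the whole family converges, and its limit is the unique eigenfunction that minimizes an explicit boundary energy. Finally, although three-valued eigenfunctions always exist, we give a $C^{1,1}$ example with one particle in which the limit takes a continuum of values.
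\end{abstract}

\section{Introduction}
A Bingham fluid deforms only where the stress exceeds a threshold, so it can hold heavy particles at rest. This article concerns parallel cylindrical particles in a vertical pipe, with vertical velocities and no net flux. The flow depends on one parameter $Y$, the ratio of yield stress to buoyancy, and it stops when $Y$ reaches the \emph{critical yield number} $Y_c$. The number $1/Y_c$ is the minimum of the total variation under linear constraints. The minimizers, or eigenfunctions, are the candidates for the shape of the last motion before the flow stops.

There can be many eigenfunctions. For identical small particles, for instance, any one of them may sink while the others are carried upwards. The physical velocity, on the other hand, is unique for every $Y$. We ask whether it singles out one eigenfunction as $Y\nearrow Y_c$.

The answer depends on the regularity of the boundaries. Let $\varpi$ be a concave modulus of continuity. We prove that
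\begin{center}
\emph{the rescaled velocities converge for every configuration of class $C^{1,\varpi}$\\ if and only if $\varpi(t)=O(t)$ as $t\to0$.}
\end{center}
In the positive case we identify the limit (Theorem \ref{thm:conv}). In the negative case we construct configurations in which the normalized eigenfunctions fill a simplex of any given dimension and all of them are subsequential limits (Theorem \ref{thm:nonconv}). We also show that the limit in a $C^{1,1}$ geometry need not be piecewise constant (Theorem \ref{thm:continuum}).

\paragraph*{Related work.}\mbox{}\\
The link between critical yield numbers and what are now called Cheeger sets goes back to Mosolov \& Miasnikov \cite{MosMia65}. Anti-plane settling was studied in \cite{FriIglMerPoeSch17} for particles with a common velocity, and by Iglesias, Mercier \& Scherzer \cite{IglMerSch20} for independent particles. The latter paper is our starting point. It proves subsequential convergence of the rescaled velocities and the existence of a three-valued eigenfunction, and its computations select different eigenfunctions at different resolutions. We know of no earlier result that decides whether the whole family converges.

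For the Cheeger problem, subsequential limits of $p$-Laplace eigenfunctions are studied in \cite{KawFri03}, and a penalization designed to select the maximal Cheeger set in \cite{ButCarCom07}. The classical viscosity selection principle \cite{Att96} would require an eigenfunction of finite Dirichlet energy, and for $C^{1,1}$ boundaries there is none (Remark \ref{rem:noH1}). We use instead an asymptotic development by $\Gamma$-convergence in the sense of \cite{AnzBal93}. The parabolic wall layers behind it are familiar from formal asymptotics, see \cite{BalCraHewHorMal17}. The resulting energy sees only part of the boundary values, so convergence rests on a separate rigidity result, Lemma \ref{lem:rigid}.

The idea of destroying a limit by ever finer perturbations that favour different minimizers in turn is known from zero temperature limits of Gibbs measures \cite{EntRus07,ChaHoc10}. Domains with a continuum of Cheeger sets appear in \cite{Par11,LeoPra16}. Our last example is a curved version of the ``Pinocchio'' domain of \cite{LeoPra16}, and we use \cite{LeoSar20} to find its Cheeger sets.

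\paragraph*{Structure of the paper.}\mbox{}\\
Section \ref{sec:model} contains the model, the known results, and some properties of the eigenfunctions.\\
In Section \ref{sec:conv} we prove convergence for $C^{1,1}$ boundaries.\\
In Section \ref{sec:nonconv} we use the formula for the limit to construct the examples without convergence.\\
Section \ref{sec:continuum} presents the limit with a continuum of values.

\section{The model}\label{sec:model}
Let $\Omega\subset\R^2$ be a bounded Lipschitz domain. The particles $\Omega_s^1,\dots,\Omega_s^N$ are Lipschitz domains whose closures are disjoint and contained in $\Omega$. We write
\[
\Omega_s=\bigcup_i\Omega_s^i,\qquad \Omega_f=\Omega\setminus\overline{\Omega_s},\qquad \Sigma=\partial\Omega_f,
\]
and denote by $n$ the unit normal of $\Sigma$ pointing into the fluid $\Omega_f$. The particles and $\R^2\setminus\overline\Omega$ are the \emph{rigid regions}. Functions on $\Omega$ are extended by zero, and the total variation $\TV$ and the perimeter $\per$ are taken in $\R^2$. Integrals over curves are with respect to length, and $a^\pm=\max(\pm a,0)$.

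In the dimensionless variables of \cite{IglMerSch20}, the downward velocity $\omega_Y$ is the unique minimizer of
\[
G_Y(\omega)=\frac12\int_\Omega|\nabla\omega|^2+Y\int_\Omega|\nabla\omega|-\int_{\Omega_s}\omega
\quad\text{over}\quad
H_\diamond=\Big\{\omega\in H^1_0(\Omega)\ \Big|\ \int_\Omega\omega=0,\ \nabla\omega=0\text{ in }\Omega_s\Big\}.
\]
The critical yield number is $Y_c=\sup_{\omega\in H_\diamond\setminus\{0\}}\int_{\Omega_s}\omega/\TV(\omega)$. For $0<Y<Y_c$ we have $G_Y(\omega_Y)<0$, so we can define
\[
m_Y:=\int_{\Omega_s}\omega_Y>0,\qquad u_Y:=\frac{\omega_Y}{m_Y},
\]
and $1/Y_c\ls\TV(u_Y)\ls1/Y$. The rescaling $\omega_Y/\TV(\omega_Y)$ used in \cite{IglMerSch20} thus differs from $u_Y$ by a factor tending to $Y_c$, and all our results apply to it as well.

\subsection{The eigenvalue problem}
Let $\cV$ be the space of functions in $\BV(\R^2)$ that vanish outside $\Omega$ and are constant on each particle. For $v\in\cV$, let $[v]$ be the trace on $\Sigma$ from the fluid side minus the value on the rigid side.

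\begin{problem}\label{pr:1}
Minimize $\TV$ over $\BV_\diamond:=\{v\in\cV\mid\int_\Omega v=0,\ \int_{\Omega_s}v=1\}$.
\end{problem}

\begin{thm}[{\cite[Section 3.2, Theorems 4 and 5]{IglMerSch20}}]\label{thm:known}
The minimum in Problem \ref{pr:1} is $\Lambda:=1/Y_c$, and it is attained by a function with only two non-zero values. As $Y\nearrow Y_c$ we have $\omega_Y\to0$ in $H^1$, and every sequence $Y_j\nearrow Y_c$ has a subsequence along which $u_{Y_j}$ converges in $L^1$ to a solution of Problem \ref{pr:1}.
\end{thm}

For $v\in\BV(\R^2)$ with compact support, write $Dv=\nu_v|Dv|$ and let $\mu_v$ be the measure on $\R^2\times S^1$ given by
\[
\int\varphi\dd\mu_v=\int\varphi(x,\nu_v(x))\dd|Dv|(x).
\]
This is the oriented varifold of the level lines of $v$. If $v_j\to v$ strictly, meaning in $L^1$ with $\TV(v_j)\to\TV(v)$, then $\mu_{v_j}\rightharpoonup\mu_v$ by Reshetnyak's theorem \cite[Theorem 2.39]{AmbFusPal00}. The \emph{layers} of $v$ are $w_t=1_{\{v>t\}}$ for $t>0$ and $w_t=-1_{\{v<t\}}$ for $t<0$. By the coarea formula,
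\begin{equation}\label{eq:coarea}
v=\int_\R w_t\dd t,\qquad \mu_v=\int_\R\mu_{w_t}\dd t.
\end{equation}

\begin{lem}\label{lem:cone}
There is a unique $\lambda\in\R$ such that
\begin{equation}\label{eq:L}
L(v):=\TV(v)+\lambda\int_\Omega v-\Lambda\int_{\Omega_s}v\gs0\qquad\text{for all }v\in\cV,
\end{equation}
and $\lambda>0$. The set $\cK=\{v\in\cV\mid L(v)=0\}$ is a convex cone, and the solutions of Problem \ref{pr:1} are the elements of $\cK\cap\BV_\diamond$. Every $u\in\cK$ is bounded, and $u^+$, $-u^-$ and almost all layers of $u$ belong to $\cK$. For $u_1,u_2\in\cK$,
\begin{equation}\label{eq:additive}
\mu_{u_1+u_2}=\mu_{u_1}+\mu_{u_2},\qquad [u_1+u_2]^\pm=[u_1]^\pm+[u_2]^\pm .
\end{equation}
\end{lem}
\begin{proof}
The functional $\TV(v)-\Lambda\int_{\Omega_s}v$ is sublinear on $\cV$ and nonnegative on the hyperplane $\int v=0$, so $\lambda$ exists by the Hahn--Banach theorem. On $\BV_\diamond$ we have $L=\TV-\Lambda$, which identifies the solutions. Since $L$ is sublinear and nonnegative, $\cK$ is a convex cone on which $\TV$ is additive. Equality in the triangle inequality for $Du_1+Du_2$ gives \eqref{eq:additive}.

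By \eqref{eq:coarea}, $L(u)=\int L(w_t)\dd t=L(u^+)+L(-u^-)$, so all these terms vanish for $u\in\cK$. If $\pm1_F\in\cK$ is not zero, then $2\sqrt{\pi|F|}\ls\per(F)\ls(|\lambda|+\Lambda)|F|$. This bounds $|F|$ from below, so $u$ is bounded. Finally, for a solution $u$ of Problem \ref{pr:1} we have $u^-\neq0$ and $\lambda\int u^-=\TV(u^-)+\Lambda\int_{\Omega_s}u^-$. Hence $\lambda$ is unique and positive.
\end{proof}

In the examples we use the converse: if \eqref{eq:L} holds for some pair of numbers $\lambda,\Lambda$, with equality at an element of $\BV_\diamond$, then they are the numbers defined above.

We also need the first variation. Let $X$ be a smooth vector field which is bounded together with all its derivatives, and set
\[
R_X(v):=\int\big(\div X-\nu\cdot(\nabla X)\nu-\lambda X\cdot\nu\big)\dd\mu_v(x,\nu).
\]
Suppose that $|t|$ is small and that $v\in\cV$ and $v\circ(\Id+tX)$ agree in the rigid regions. A change of variables gives
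\begin{equation}\label{eq:variation}
L\big(v\circ(\Id+tX)\big)=L(v)-tR_X(v)+O(t^2)\,\|v\|_{\BV},
\end{equation}
uniformly for $X$ in bounded subsets of $C^3$.

\section{The critical yield limit for \texorpdfstring{$C^{1,1}$}{C1,1} boundaries}\label{sec:conv}
Throughout this section $\Sigma$ is of class $C^{1,1}$. Its curvature $\kappa=\div_\Sigma n$ belongs to $L^\infty(\Sigma)$, and is nonnegative on a convex particle. For small $|t|$ the coordinates $(s,t)\mapsto s+tn(s)$ are bi-Lipschitz with Jacobian $1+t\kappa(s)$, and we use them to extend $n$ to a neighbourhood of $\Sigma$. We set
\[
p_\pm:=\kappa\mp\lambda .
\]
For $u\in\cV$, let $p_u=p_\pm$ where $\pm[u]>0$ and $p_u=0$ where $[u]=0$. Moving a unit jump from $\Sigma$ to distance $t$ inside the fluid changes $L$ by about $tp_u$ per unit length.

\subsection{Level lines of eigenfunctions}
The following lemma adapts standard facts about the obstacle problem for the perimeter.

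\begin{lem}\label{lem:reg}
Let $w\in\cK$ be of the form $1_F$ or $-1_F$. Then $\Gamma=\supp|Dw|$ is a finite union of disjoint embedded closed $C^{1,1}$ curves, and $\Gamma\cap\Sigma$ is the union of the two sets $\Gamma^\pm$ on which $\nu_w=\pm n$. The curvature $H=\div_\Gamma\nu_w$ satisfies, almost everywhere,
\begin{equation}\label{eq:curv}
H=\lambda\ \text{ on }\Gamma\setminus\Sigma,\qquad \pm(H-\lambda)=p_\pm\gs0\ \text{ on }\Gamma^\pm .
\end{equation}
For every $u\in\cK$ we have $p_u\gs0$ a.e., $|Du|(B_r(x))\ls C(u)\,r$ for all $x$ and all $r\ls1$, and
\begin{equation}\label{eq:reaction}
R_X(u)=\int_\Sigma p_u\,|[u]|\;X\cdot n .
\end{equation}
\end{lem}
\begin{proof}
Let $I$ be the union of the particles contained in $F$, and let $U$ be $\Omega$ with the other particles removed. By \eqref{eq:L}, $\per(F)\ls\per(E)+\lambda|E\triangle F|$ whenever $I\subset E\subset U$. We first remove this constraint. Take a compactly supported Lipschitz field of length at most one that equals $n$ on $\Sigma$. For any bounded set $E$ of finite perimeter, the divergence theorem gives
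\[
\per(I)\ls\per(I\cap E)+C|I\setminus E|,\qquad \per(U)\ls\per(U\cup E)+C|E\setminus U|.
\]
By submodularity of the perimeter, $\per(E\cup I)\ls\per(E)+C|I\setminus E|$ and $\per(E\cap U)\ls\per(E)+C|E\setminus U|$. Comparing $F$ with $(E\cup I)\cap U$, we obtain
\begin{equation}\label{eq:almost}
\per(F)\ls\per(E)+C|E\triangle F|\qquad\text{for all bounded }E,
\end{equation}
with $C$ independent of $F$.

A planar set with property \eqref{eq:almost} has $C^1$ boundary, after modification on a null set \cite[Theorems 26.3 and 28.1]{Mag12}. If $f$ is a local graph of this boundary, \eqref{eq:almost} gives $|\int f'(1+f'^2)^{-1/2}\varphi'|\ls C\int|\varphi|$ for all test functions $\varphi$, so $f\in C^{1,1}$. The choice $E=F\setminus B_r(x)$ gives $\cH(\Gamma\cap B_r(x))\ls Cr$ for $r\ls1$.

Since $\Gamma\subset\overline{\Omega_f}$, the curves $\Gamma$ and $\Sigma$ are tangent where they meet. Two $C^{1,1}$ graphs have the same second derivative almost everywhere on the set where they agree. Hence $H=\pm\kappa$ a.e.\ on $\Gamma^\pm$, that is, $\pm(H-\lambda)=p_\pm$.

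If $X\cdot n>0$ on $\Sigma$, then $\Id-tX$ maps each rigid region into itself for small $t>0$. By \eqref{eq:L} and \eqref{eq:variation},
\[
0\ls R_X(w)=\int_\Gamma(H-\lambda)\,X\cdot\nu_w .
\]
By approximation, the last integral is nonnegative for all continuous $X$ with $X\cdot n\gs0$ on $\Sigma$. This proves \eqref{eq:curv}. Since $[w]^\pm=1_{\Gamma^\pm}$ a.e., we also get \eqref{eq:reaction} for $w$. The assertions about $u$ follow from \eqref{eq:coarea} and the boundedness of $u$.
\end{proof}

\subsection{Selection of one eigenfunction}
For $u\in\cK$ we define the boundary energy
\begin{equation}\label{eq:W}
\cW(u):=\frac{2\sqrt2}{3}\int_\Sigma\sqrt{p_u}\;|[u]|^{3/2}.
\end{equation}

\begin{thm}\label{thm:conv}
Let $\partial\Omega$ and $\partial\Omega_s$ be of class $C^{1,1}$. Then $\cW$ has a unique minimizer $u_*$ among the solutions of Problem \ref{pr:1}, and $u_Y\to u_*$ in $L^1$ as $Y\nearrow Y_c$.
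\end{thm}

The proof has two steps.
\begin{enumerate}
\item Every subsequential limit minimizes $\cW$, because $\cW$ is the limit as $\eps\to0$ of
\[
J_\eps(v):=\frac\eps2\int_\Omega|\nabla v|^2+\frac1\eps L(v),\qquad v\in H_\diamond\cap\BV_\diamond .
\]
\item The functional $\cW$ is strictly convex on $\cK$, although it involves only the jumps on the part of $\Sigma$ where $p_u>0$.
\end{enumerate}
These steps rely on three lemmas, which are proved after the theorem.

\begin{lem}\label{lem:liminf}
If $v_\eps\in H_\diamond\cap\BV_\diamond$ converges in $L^1$ to $u\in\cK$ along a sequence $\eps\to0$, then $\liminf J_\eps(v_\eps)\gs\cW(u)$.
\end{lem}

\begin{lem}\label{lem:limsup}
For every solution $u$ of Problem \ref{pr:1}, $\limsup_{\eps\to0}\inf_{H_\diamond\cap\BV_\diamond}J_\eps\ls\cW(u)$.
\end{lem}

\begin{lem}\label{lem:rigid}
If $u_1,u_2\in\cK$ satisfy $p_\pm[u_1]^\pm=p_\pm[u_2]^\pm$ a.e.\ on $\Sigma$ for both signs, then $u_1=u_2$.
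\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
\textbf{Step 1. Limits minimize $\cW$.}
Set $\eps=\sqrt{m_Y/Y}$, which tends to zero by Theorem \ref{thm:known}. For $v\in H_\diamond\cap\BV_\diamond$ we have $\TV(v)=L(v)+\Lambda$, and so
\[
G_Y(m_Yv)=Ym_Y\,\eps\,J_\eps(v)+m_Y(Y\Lambda-1).
\]
Thus $u_Y$ minimizes $J_\eps$. By Theorem \ref{thm:known} and Lemmas \ref{lem:liminf} and \ref{lem:limsup}, every sequence $Y_j\nearrow Y_c$ has a subsequence along which $u_{Y_j}$ converges to a minimizer of $\cW$ among the solutions.

\textbf{Step 2. The minimizer is unique.}
Let $u_1,u_2$ be two such minimizers. Their mean is again a solution. By \eqref{eq:additive} and the strict convexity of $a\mapsto a^{3/2}$, it has strictly smaller energy unless $[u_1]^\pm=[u_2]^\pm$ a.e.\ on $\{p_\pm>0\}$. On $\{p_\pm<0\}$ both $[u_1]^\pm$ and $[u_2]^\pm$ vanish by Lemma \ref{lem:reg}. Lemma \ref{lem:rigid} now gives $u_1=u_2$.
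\end{proof}

\begin{rem}\label{rem:noH1}
Lemma \ref{lem:rigid} with $u_2=0$ shows that every solution of Problem \ref{pr:1} jumps on a subset of $\Sigma$ of positive length. So for $C^{1,1}$ boundaries no solution lies in $H_\diamond$.
\end{rem}

\subsubsection{Proof of Lemma \ref{lem:liminf}}
\begin{proof}
We may assume that $J_\eps(v_\eps)$ has a finite limit. Then $L(v_\eps)\to0=L(u)$, so $v_\eps\to u$ strictly. Fix $K>0$ and define, on $\Sigma_K:=\Sigma\times(0,K)$,
\[
\rho_\eps(s,\xi):=\eps\,n(s)\cdot\nabla v_\eps\big(s+\eps\xi n(s)\big).
\]
Then
\begin{equation}\label{eq:dirichlet}
\frac\eps2\int|\nabla v_\eps|^2\gs\frac{1-O(\eps)}2\int_{\Sigma_K}\rho_\eps^2 .
\end{equation}
Along a subsequence, $\rho_\eps^\pm$ therefore converge weakly in $L^2(\Sigma_K)$ to some $\rho_\pm\gs0$. For continuous $\varphi\gs0$ supported near $\Sigma$, Reshetnyak's theorem gives
\[
\int_{\Sigma_K}\varphi(s)\,\rho_\pm\ls\lim\int\varphi\,(n\cdot\nabla v_\eps)^\pm=\int\varphi\,(n\cdot\nu_u)^\pm\dd|Du| .
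\]
Shrinking the support of $\varphi$ to $\Sigma$, we find
\begin{equation}\label{eq:mass}
\int_0^K\rho_\pm(s,\xi)\dd\xi\ls[u]^\pm(s)\qquad\text{for a.e.\ }s\in\Sigma .
\end{equation}

Next we bound $L(v_\eps)$ from below. Let $\tilde v_\eps\in\cV$ be obtained from $v_\eps$ by extending its value in each rigid region to the $K\eps$-neighbourhood of that region. At the point $s+\eps\xi n(s)$ with $0<\xi<K$ we have $v_\eps-\tilde v_\eps=\int_0^\xi\rho_\eps$. The function $\tilde v_\eps$ has a jump of size at most $\int_0^K|\rho_\eps|$ on a curve with length element $1+\eps K\kappa$. Hence
\begin{equation}\label{eq:cut}
\begin{aligned}
L(v_\eps)-L(\tilde v_\eps)&\gs\int_{\Sigma_K}\Big((1+\eps\xi\kappa)|\rho_\eps|-(1+\eps K\kappa)|\rho_\eps|+\eps\lambda(K-\xi)\rho_\eps\Big)-O(\eps^2)\\
&=-\eps\sum_\pm\int_{\Sigma_K}(K-\xi)\,p_\pm\,\rho_\eps^\pm-O(\eps^2).
\end{aligned}
\end{equation}
In particular $L(\tilde v_\eps)\to0$, and $\tilde v_\eps\to u$ strictly as well.

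If $|X|\ls1$, then $\tilde v_\eps\circ(\Id+K\eps X)$ agrees with $\tilde v_\eps$ in the rigid regions. So \eqref{eq:L} and \eqref{eq:variation} give $L(\tilde v_\eps)\gs K\eps R_X(\tilde v_\eps)-O(\eps^2)$. We pass to the limit by Reshetnyak's theorem, use \eqref{eq:reaction}, and then let $X$ tend to $n$ uniformly on $\Sigma$. The result is
\begin{equation}\label{eq:push}
\liminf\frac{L(\tilde v_\eps)}\eps\gs K\sum_\pm\int_\Sigma p_\pm[u]^\pm .
\end{equation}
Together, \eqref{eq:dirichlet}, \eqref{eq:cut} and \eqref{eq:push} yield
\[
\lim J_\eps(v_\eps)\gs\sum_\pm\int_\Sigma\bigg\{Kp_\pm\Big([u]^\pm-\int_0^K\rho_\pm\dd\xi\Big)+\int_0^K\Big(\frac12\rho_\pm^2+p_\pm\xi\rho_\pm\Big)\dd\xi\bigg\}.
\]

Fix a sign and a point $s$, and write $a=[u]^\pm$, $p=p_\pm$, $\rho=\rho_\pm$. If $a=0$, the term in braces vanishes by \eqref{eq:mass}. If $a>0$, then $p\gs0$ and the term is nonnegative. If moreover $p>0$, set $\eta=\min(Kp,\sqrt{2pa})$. By \eqref{eq:mass} the term is at least
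\[
\eta a+\int_0^K\Big(\frac12\rho^2-(\eta-p\xi)\rho\Big)\dd\xi\gs\eta a-\frac12\int_0^\infty\big((\eta-p\xi)^+\big)^2\dd\xi=\eta a-\frac{\eta^3}{6p}.
\]
As $K\to\infty$ this increases to $\frac{2\sqrt2}3\sqrt p\,a^{3/2}$, and we conclude by monotone convergence.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:limsup}}
\begin{proof}
We average $u$ over small deformations that enlarge the rigid regions. Fix $0<\gamma<1/4$, a field $Z\in C_c^\infty(\R^2;\R^2)$ with $|Z|\ls1$ and $Z\cdot n\gs1-\gamma$ on $\Sigma$, and a smooth function $\delta>0$ that is constant outside a compact set. Let $\tau$ be a random variable with density $2(1-\tau)$ on $(0,1)$. Let $\zeta$ be an independent random vector with a fixed smooth radial density supported in the unit disc. Put
\[
X(x):=\delta(x)\big((\tau+2\gamma)Z(x)+\gamma\zeta\big),\qquad A_\eps v:=\mathbb E\,\big[v\circ(\Id-\eps X)\big].
\]
The vector $X(x)$ has a density $k(x,\cdot)$ supported in a fixed ball, and $k$ is smooth in both variables. So $A_\eps v$ is smooth. On $\Sigma$ we have $X\cdot n\gs\gamma\delta/2$. For small $\eps$ and $v\in\cV$, the functions $v\circ(\Id-\eps X)$ and $A_\eps v$ thus agree with $v$ in the rigid regions. Since $A_\eps u^\pm\to u^\pm$ in $L^1$, there are $a_\eps,b_\eps\to1$ such that
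\[
v_\eps:=a_\eps A_\eps u^+-b_\eps A_\eps u^-\in H_\diamond\cap\BV_\diamond .
\]
We apply \eqref{eq:variation} and \eqref{eq:reaction} to $u^+\in\cK$ and $-u^-\in\cK$. As $L$ is sublinear, $\mathbb E\tau=1/3$ and $\mathbb E\zeta=0$, we obtain
\begin{equation}\label{eq:upperL}
\limsup\frac{L(v_\eps)}\eps\ls\mathbb E\,R_X(u)\ls\Big(\frac13+2\gamma\Big)\int_\Sigma\delta\,p_u|[u]| .
\end{equation}

For the Dirichlet energy, the chain rule and $|Du^+|+|Du^-|=|Du|$ give
\[
|\nabla v_\eps|\ls(1+o(1))f_\eps,\qquad f_\eps(x):=\frac1{\eps^2}\int k\Big(x,\frac{x-x'}\eps\Big)\dd|Du|(x').
\]
By Lemma \ref{lem:reg}, $\eps f_\eps$ is uniformly bounded. By Fubini's theorem,
\begin{equation}\label{eq:fubini}
\eps\int f_\eps^2=\int\bigg(\int k(x+\eps y,y)\,\eps f_\eps(x+\eps y)\dd y\bigg)\dd|Du|(x).
\end{equation}
Let $j(x)$ be the size of the jump of $u$ at $x$, with $j=0$ off the jump set. For $|Du|$-a.e.\ $x$, the measures $\eps^{-1}|Du|(x+\eps\,\cdot)$ converge to $j(x)$ times length on the line orthogonal to $\nu_u(x)$. On the jump set this follows from rectifiability. For the diffuse part of $|Du|$ it holds because the points of positive upper $1$-density form a set that is $\sigma$-finite for $\cH$, and the diffuse part does not charge such sets. See \cite[Theorems 2.56, 2.83, 3.78 and Proposition 3.92]{AmbFusPal00}.

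It follows that $\eps f_\eps(x+\eps y)\to j(x)\,q_x(y\cdot\nu_u(x))$, where $q_x$ is the density of the scalar $X(x)\cdot\nu_u(x)$. By dominated convergence, \eqref{eq:fubini} tends to $\int j\,\|q_x\|_{L^2}^2\dd|Du|$.

Adding an independent random variable does not increase the $L^2$ norm of a density. Using only $\zeta$, we get $\|q_x\|_{L^2}^2\ls C/(\gamma\delta)$ everywhere. On $\Sigma$, where $\nu_u=\pm n$, using only $\tau$ gives $\|q_x\|_{L^2}^2\ls4/(3(1-\gamma)\delta)$. With \eqref{eq:upperL} we arrive at
\begin{equation}\label{eq:upper}
\limsup_{\eps\to0}\inf J_\eps\ls\int_\Sigma\bigg(\frac{2|[u]|^2}{3(1-\gamma)\delta}+\Big(\frac13+2\gamma\Big)\delta\,p_u|[u]|\bigg)+\frac{C(u)}\gamma\int_{\Omega_f}\frac{\dd|Du|}\delta .
\end{equation}

By approximation $|Du|$-almost everywhere, \eqref{eq:upper} also holds for every Borel function $\delta$ with values in an interval $[1/l,l]$. Where $p_u>0$ on $\Sigma$, we take for $\delta$ the truncation of $\sqrt{2|[u]|/p_u}$ to this interval. Elsewhere we take $\delta=l$. As $l\to\infty$ and then $\gamma\to0$, the right hand side of \eqref{eq:upper} tends to $\cW(u)$.
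\end{proof}

\subsubsection{Proof of Lemma \ref{lem:rigid}}
\begin{proof}
\textbf{Step 1. The difference consists of full circles.}
Write $\nu=(\cos\theta,\sin\theta)$ and $\nu^\perp=(-\sin\theta,\cos\theta)$. On $\R^2\times S^1$, consider the vector field
\[
T:=\nu^\perp\cdot\nabla_x+\lambda\,\partial_\theta .
\]
Its orbits are the circles of radius $1/\lambda$, equipped with their outer normals.

Let $\Gamma$ be as in Lemma \ref{lem:reg}, parametrized so that $x'=\nu^\perp$. Then $\theta'=H$, and the derivative along $\Gamma$ of a smooth function $\psi(x,\nu)$ is $T\psi+(H-\lambda)\partial_\theta\psi$. Since $\Gamma$ consists of closed curves, this derivative has zero integral. From \eqref{eq:curv} and \eqref{eq:coarea} we get, for all $u\in\cK$,
\[
\int T\psi\dd\mu_u=-\int_\Sigma p_+[u]^+\,\partial_\theta\psi(x,n)+\int_\Sigma p_-[u]^-\,\partial_\theta\psi(x,-n).
\]
By assumption, the signed measure $\mu=\mu_{u_1}-\mu_{u_2}$ thus satisfies $\int T\psi\dd\mu=0$ for all $\psi$. So it is invariant under the flow of $T$, and its support is a union of orbits.

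\textbf{Step 2. The circles do not cross.}
Let $u=u_1+u_2\in\cK$. By \eqref{eq:additive}, $\supp\mu\subset\supp\mu_u$. Suppose that $(x,\nu)$ and $(x,\nu')$ belong to $\supp\mu_u$, with $\nu'\neq\pm\nu$. By \eqref{eq:coarea}, there are level lines of $u$ as in Lemma \ref{lem:reg} that pass arbitrarily close to $x$ with normals arbitrarily close to $\nu$, and likewise for $\nu'$. Their curvatures are bounded by $\max(\lambda,\|\kappa\|_\infty)$, so two such arcs cross transversally. This is impossible for $C^1$ boundaries of the nested sets $\{u>t\}$.

Two distinct circles of equal radius cross transversally if their open discs overlap. Hence the circles in $\supp\mu$ bound pairwise disjoint open discs $D_i$. They lie in a bounded set, so there are finitely many. Invariance gives
\[
\mu=\sum_ic_i\,\mu_{-1_{D_i}}\quad\text{with }c_i\neq0,\qquad\text{and therefore}\qquad u_1-u_2=-\sum_ic_i1_{D_i}.
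\]

\textbf{Step 3. There are no circles.}
Suppose that the sum is not empty. Exchanging $u_1$ and $u_2$ if necessary, assume that $c_1>0$, and let $w=-1_{D_1}$. The disc $D_1$ lies in $\Omega$ up to a null set, because $u_1\neq u_2$ there. Its boundary lies in $\supp|Du|$ and so does not meet the open particles. Thus $w\in\cV$, and
\[
L(w)=\frac{2\pi}\lambda-\lambda\frac\pi{\lambda^2}+\Lambda|D_1\cap\Omega_s|>0 .
\]
On the other hand $\mu_{u_1}\gs\mu^+\gs c_1\mu_w$, which implies $\TV(u_1-c_1w)\ls\TV(u_1)-c_1\TV(w)$. Then $L(u_1-c_1w)\ls-c_1L(w)<0$, contradicting \eqref{eq:L}.
\end{proof}

\section{Particles without a limiting profile}\label{sec:nonconv}
The weight $\sqrt{p_u}$ in \eqref{eq:W} is strictly concave in the curvature. Fine oscillations of a boundary can therefore change $u_*$ substantially while hardly moving the boundary or its normal. We use this to show that Theorem \ref{thm:conv} is sharp.

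For a concave modulus of continuity $\varpi$, let $C^{1,\varpi}$ be the Banach space of $2\pi$-periodic functions with finite norm $\|r\|_{C^1}+\sup_{\theta\neq\theta'}|r'(\theta)-r'(\theta')|/\varpi(|\theta-\theta'|)$. Let $\Delta=\{t\in[0,1]^N\mid\sum_it_i=1\}$, and for $t\in\Delta$ set
\begin{equation}\label{eq:ut}
u^t:=\frac1{|\Omega_f|}\bigg(\sum_{i=1}^Nt_i\,\frac{|\Omega|}{|\Omega_s^i|}\,1_{\Omega_s^i}-1_\Omega\bigg)\in\BV_\diamond .
\end{equation}

\begin{thm}\label{thm:nonconv}
Let $N\gs2$, and suppose that $\varpi(t)/t\to\infty$ as $t\to0$. There are a disc $\Omega$ and $N$ star-shaped particles with boundaries of class $C^{1,\varpi}$ such that:
\begin{enumerate}
\item the solutions of Problem \ref{pr:1} are exactly the functions $u^t$ with $t\in\Delta$;
\item for every $t\in\Delta$ there is a sequence $Y_j\nearrow Y_c$ with $u_{Y_j}\to u^t$ in $L^1$.
\end{enumerate}
In particular, the velocity of each particle changes sign infinitely often as $Y\nearrow Y_c$. The particles can be chosen arbitrarily close in $C^{1,\varpi}$ to $N$ equal discs.
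\end{thm}

If $\varpi(t)=t\log(1/t)$ for small $t$, the boundaries are of class $C^{1,\alpha}$ for all $\alpha<1$.

\subsection{A family of configurations with the same critical yield number}
Fix distinct points $x_1,\dots,x_N$ in the unit disc and a small number $r_0>0$. To a tuple $\mathbf r=(r_1,\dots,r_N)$ of positive periodic $C^1$ functions we associate the particles
\[
\Omega_s^i=\{x_i+\rho(\cos\theta,\sin\theta)\mid0\ls\rho<r_i(\theta)\}
\]
and the pipe $\Omega=B_R(0)$, where $R>2$ is determined by
\begin{equation}\label{eq:R}
\pi R(R-2)=\per(\Omega_s)+|\Omega_s|,\qquad\text{that is,}\qquad\per(\Omega_f)=|\Omega_f| .
\end{equation}
Let $\cX_0$ be the set of smooth tuples such that, for every $i$,
\begin{equation}\label{eq:class}
\|r_i-r_0\|_{C^1}<\frac{r_0}2,\qquad\kappa>-1\text{ on }\partial\Omega_s^i,\qquad\per(\Omega_s^i)=\frac2{r_0}|\Omega_s^i| .
\end{equation}
It contains the configuration of $N$ discs of radius $r_0$. Its closure $\cX$ in $(C^{1,\varpi})^N$ is a complete metric space. We shall prove that the conclusions of Theorem \ref{thm:nonconv} hold on a dense $G_\delta$ subset of $\cX$. Two lemmas are needed.

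\begin{lem}\label{lem:simplex}
If $r_0$ is small enough, then for every $\mathbf r\in\cX$ we have $\lambda=1$ and $1/Y_c=1+2/r_0$, and the solutions of Problem \ref{pr:1} are exactly the functions $u^t$, $t\in\Delta$.
\end{lem}

\begin{lem}\label{lem:wiggle}
For $\mathbf r\in\cX_0$, let $M_i(\mathbf r):=\int_{\partial\Omega_s^i}\sqrt{1+\kappa}$. Given $\vartheta_1,\dots,\vartheta_N\in(0,1]$, there are $\mathbf r^j\in\cX_0$ with $\mathbf r^j\to\mathbf r$ in $\cX$ and $M_i(\mathbf r^j)\to\vartheta_iM_i(\mathbf r)$ for every $i$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:nonconv}]
Fix $r_0$ as in Lemma \ref{lem:simplex}. Then the first assertion holds on all of $\cX$, and $Y_c$ does not depend on $\mathbf r$.

\textbf{Step 1. The limit for smooth particles.}
Let $\mathbf r\in\cX_0$. The jump of $u^t$ on $\partial\Omega$ does not depend on $t$. Its jump on $\partial\Omega_s^i$ is $-t_i|\Omega|/(|\Omega_f||\Omega_s^i|)$, and $p_-=1+\kappa$. So minimizing $\cW(u^t)$ amounts to minimizing $\sum_iM_i\,(t_i/|\Omega_s^i|)^{3/2}$ over $\Delta$. By Theorem \ref{thm:conv}, $u_Y\to u^{t(\mathbf r)}$, where
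\begin{equation}\label{eq:weights}
t_i(\mathbf r)=\frac{|\Omega_s^i|^3M_i^{-2}}{\sum_l|\Omega_s^l|^3M_l^{-2}} .
\end{equation}

\textbf{Step 2. Continuity for fixed $Y$.}
For $0<Y<Y_c$, the map $\mathbf r\mapsto u_Y$ is continuous from $\cX$ to $L^1(\R^2)$. Indeed, let $\mathbf r^j\to\mathbf r$. Radial stretchings, cut off near each component of $\Sigma$, give diffeomorphisms $\Phi_j$ that carry the configuration $\mathbf r$ to $\mathbf r^j$ and tend to $\Id$ in $C^1$. The pulled back velocities $\omega_Y^j\circ\Phi_j$ are bounded in $H_0^1(\Omega)$. Any weak limit lies in $H_\diamond$, and its energy is at most the lower limit of the energies of $\omega_Y^j$. Conversely, $\omega_Y\circ\Phi_j^{-1}$ becomes admissible for $\mathbf r^j$ after adding $o(1)$ times a fixed bump function in $\Omega_f$, and the resulting energies tend to $G_Y(\omega_Y)$. By uniqueness, the weak limit is $\omega_Y$. Since $m_Y>0$, the claim follows.

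\textbf{Step 3. The Baire argument.}
For $t\in\Delta$ with positive rational entries and an integer $l\gs1$, let
\[
\mathcal U_{t,l}:=\big\{\mathbf r\in\cX\ \big|\ \|u_Y-u^t\|_{L^1}<1/l\ \text{ for some }Y>0\text{ with }0<Y_c-Y<1/l\big\},
\]
where both $u_Y$ and $u^t$ refer to the configuration $\mathbf r$. This set is open by Step 2.

To see that it is dense, let $\mathbf r\in\cX_0$. Choose $\vartheta_i\in(0,1]$ so that the vector with entries $|\Omega_s^i|^3(\vartheta_iM_i)^{-2}$ is proportional to $t$. By \eqref{eq:weights}, the sequence of Lemma \ref{lem:wiggle} satisfies $t(\mathbf r^j)\to t$. Step 1 then shows that $\mathbf r^j\in\mathcal U_{t,l}$ for large $j$.

By Baire's theorem, the intersection of these countably many sets is dense in $\cX$. For $\mathbf r$ in the intersection, the subsequential limits of $u_Y$ include $u^t$ for a dense set of $t$, and hence for all $t\in\Delta$. Finally, the value of $u^t$ on $\Omega_s^i$ is positive if $t_i=1$ and negative if $t_i=0$, which gives the changes of sign.
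\end{proof}

\subsubsection{Proof of Lemma \ref{lem:simplex}}
\begin{proof}
\textbf{Step 1. One particle.}
Let $g_i=\rho/r_i(\theta)$ in polar coordinates centred at $x_i$, so that $g_i>1$ outside $\overline{\Omega_s^i}$. We claim that for every bounded set $E\supset\Omega_s^i$,
\begin{equation}\label{eq:outer}
\per(E)-\per(\Omega_s^i)\gs-\int_{E\setminus\Omega_s^i}\frac1{g_i}.
\end{equation}
The level lines of $g_i$ are dilations of $\partial\Omega_s^i$. For $\mathbf r\in\cX_0$, the unit field $\nabla g_i/|\nabla g_i|$ therefore has divergence $\kappa/g_i\gs-1/g_i$, and \eqref{eq:outer} follows from the divergence theorem. For $\mathbf r\in\cX$, take $\mathbf r^j\in\cX_0$ converging to $\mathbf r$. Apply \eqref{eq:outer} for $\mathbf r^j$ to the dilation of $E$ about $x_i$ by the factor $\max(r_i^j/r_i)$, and pass to the limit.

\textbf{Step 2. The fluid region is its only Cheeger set.}
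We show that
\begin{equation}\label{eq:cheeger}
\per(E)\gs|E|\ \text{ for all }E\subset\Omega_f,\quad\text{with equality only for }E=\emptyset\text{ and }E=\Omega_f,
\end{equation}
up to null sets. By \eqref{eq:R}, it suffices to prove that a minimizer $E\subset\Omega_f$ of $\per(E)-|E|$ with $|E|>0$ equals $\Omega_f$. Since $\per(E)\ls|E|$, the isoperimetric inequality gives $|E|\gs4\pi$. Also $R=2+O(r_0)$, so $E':=\Omega_f\setminus E$ has area $O(r_0)$.

Suppose that $B_\rho(x)\subset\Omega_f$ and that $a(t):=|E'\cap B_t(x)|$ is positive for all $t>0$. Comparing $E$ with $E\cup B_t(x)$ gives $\per(E';B_t(x))\ls a'(t)$ for a.e.\ $t<\rho$. Hence $2\sqrt{\pi a}\ls2a'$, and $a(\rho)\gs\pi\rho^2/4$. It follows that $E'$ lies within distance $O(\sqrt{r_0})$ of $\Sigma$.

For small $r_0$, the set $E'$ thus splits into separated parts: $E'_0$ near $\partial\Omega$, and $E'_i$ near $\Omega_s^i$. The divergence theorem for the field $x/R$ gives $\per(\Omega\setminus E'_0)\gs\per(\Omega)-\frac2R|E_0'|$. Together with \eqref{eq:R} and \eqref{eq:outer}, this yields
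\begin{align*}
0\gs\per(E)-|E|&=\per(\Omega\setminus E'_0)-\per(\Omega)+\sum_{i=1}^N\big(\per(\Omega_s^i\cup E'_i)-\per(\Omega_s^i)\big)+|E'|\\
&\gs\Big(1-\frac2R\Big)|E'_0|+\sum_{i=1}^N\int_{E'_i}\Big(1-\frac1{g_i}\Big).
\end{align*}
So $|E'|=0$, and \eqref{eq:cheeger} is proved.

\textbf{Step 3. The cone $\cK$.}
Define $L$ with $\lambda=1$ and $\Lambda=1+2/r_0$. Let $v\in\cV$, with trace $v_f$ on $\Sigma$ from the fluid side. The last condition in \eqref{eq:class} gives $\frac2{r_0}\int_{\Omega_s}v=\int_\Sigma(v_f-[v])$. Therefore
\[
L(v)=\Big(|Dv|(\Omega_f)-\int_\Sigma v_f+\int_{\Omega_f}v\Big)+\int_\Sigma\big(|[v]|+[v]\big).
\]
By the coarea formula and \eqref{eq:R}, the first bracket equals $\int_\R(\per(E_t)-|E_t|)\dd t$, where $E_t=\{x\in\Omega_f\mid v(x)<t\}$. By \eqref{eq:cheeger}, $L(v)\gs0$, with equality exactly when $v$ is constant in $\Omega_f$ and $[v]\ls0$. These are the functions $\sum_i\alpha_i1_{\Omega_s^i}-\beta1_\Omega$ with $\alpha_i,\beta\gs0$. Those among them that lie in $\BV_\diamond$ are the functions \eqref{eq:ut}.
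\end{proof}

\subsubsection{Proof of Lemma \ref{lem:wiggle}}
\begin{proof}
We treat each particle separately and drop the index $i$. Choose a smooth $2\pi$-periodic function $\psi>0$ with mean $1$ such that $\sqrt\psi$ has mean $\vartheta$. Let $\Psi$ be periodic with $\Psi''=\psi-1$. The curvature in polar coordinates is $\kappa=(r^2+2r'^2-rr'')(r^2+r'^2)^{-3/2}$. For integers $j\to\infty$, set
\[
\tilde r^j(\theta):=r(\theta)-\frac{b(\theta)\Psi(j\theta)}{j^2},\qquad b:=\frac{(1+\kappa)(r^2+r'^2)^{3/2}}r .
\]
These functions are bounded in $C^2$ and converge to $r$ in $C^1$. Multiplying them by suitable constants tending to $1$, we obtain functions $r^j$ that satisfy the last condition in \eqref{eq:class}. Their curvatures satisfy
\[
1+\kappa^j(\theta)=\big(1+\kappa(\theta)\big)\,\psi(j\theta)+o(1)\qquad\text{uniformly in }\theta .
\]
Hence all of \eqref{eq:class} holds for large $j$. Since $\sqrt{\psi(j\theta)}$ converges weakly to $\vartheta$, we have $M(r^j)\to\vartheta M(r)$.

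Finally, the increments of $(r^j-r)'$ over a distance $t$ are at most $\min(Ct,2\|r^j-r\|_{C^1})$. As $t/\varpi(t)\to0$ for $t\to0$, this implies that $r^j\to r$ in $C^{1,\varpi}$.
\end{proof}

\begin{rem}
For a concave modulus, $\varpi(t)/t$ either stays bounded or tends to infinity as $t\to0$. Theorems \ref{thm:conv} and \ref{thm:nonconv} therefore settle the question for every class $C^{1,\varpi}$. They do not decide whether convergence always holds for polygons.
\end{rem}

\section{A limiting profile with a continuum of values}\label{sec:continuum}
By \eqref{eq:weights} and Lemma \ref{lem:wiggle}, the limit for $N$ smooth particles can have $N+1$ distinct non-zero values. So it need not be one of the three-valued solutions of Theorem \ref{thm:known}. We now show that no bound on the number of values holds, even for $N=1$.

\begin{thm}\label{thm:continuum}
There are a simply connected $C^{1,1}$ domain $\Omega$ and a single circular particle such that $u_*=\lim_{Y\nearrow Y_c}u_Y$ is smooth, with non-vanishing gradient, on a non-empty open subset of $\Omega_f$. In particular, the essential range of $u_*$ contains an interval.
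\end{thm}

We use the following special case of a theorem of Leonardi \& Saracco on domains without necks. Here $\Omega^1$ is the set of points of $\Omega$ at distance at least $1$ from $\partial\Omega$, and $B_1$ is the open unit disc.

\begin{thm}[{\cite[Theorem 2.3]{LeoSar20}}]\label{thm:LS}
Let $\Omega$ be a Jordan domain with $|\partial\Omega|=0$ and Cheeger constant at most $1$. Suppose that $\Omega^1$ is path connected, and that it is the union of $A=\overline{\operatorname{int}\Omega^1}$ and an arc that meets $A$ only at one endpoint. Then $A+B_1$ and $\Omega^1+B_1$ are the smallest and the largest non-empty minimizers of $\per(F)-|F|$ among the subsets $F$ of $\Omega$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:continuum}]
\textbf{Step 1. The pipe.}
For $a\in[\frac32,2]$, attach the half strip $[0,\infty)\times(-1,1)$ to the square $(-2a,0)\times(-a,a)$. Round the six corners by quarter circles of radius $\frac1{10}$, and call the result $Q$. Then $Q^1$ consists of
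\[
A=\Big([1-2a,\tfrac1{10}]\times[1-a,a-1]\Big)\setminus\bigcup_\pm B_{11/10}\big((\tfrac1{10},\pm\tfrac{11}{10})\big)
\]
and the horizontal half line starting at the cusp $x_0=(\frac1{10},0)$ of $A$. We have $|A|\ls2.1$ for $a=\frac32$ and $|A|\gs4$ for $a=2$. Fix $a$ so that $|A|=\pi$, and set $C_0=A+B_1$. The boundary of $A$ consists of three segments and two concave arcs of radius larger than $1$, so Steiner's formulas give
\[
|C_0|=|A|+\per(A)+\pi=\per(A)+2\pi=\per(C_0).
\]

Let $c:[0,1]\to\R^2$ be the unit speed curve with $c(0)=x_0$, $c'(0)=(1,0)$ and curvature $k(\ell)=k_0(1-\ell)$, where $k_0>0$ is small. Define
\[
C_\ell:=C_0\cup\big(c([0,\ell])+B_1\big),\qquad\Omega:=\Big(Q\cap\big((-\infty,\tfrac1{10})\times\R\big)\Big)\cup C_1 .
\]
Thus the half strip has been replaced by a slightly bent tube of width $2$ with a semicircular end. The set $\Omega$ is a $C^{1,1}$ Jordan domain, and $\Omega^1=A\cup c([0,1])$. The walls of the tube have length elements $(1\mp k)\dd\ell$, and
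\[
|C_\ell|=|C_0|+2\ell=\per(C_\ell).
\]
The open set $C_1\setminus\overline{C_0}$ is smoothly foliated by the half circles
\[
S_\ell=\{c(\ell)+e\mid|e|=1,\ e\cdot c'(\ell)>0\},\qquad0<\ell<1 .
\]
By Theorem \ref{thm:LS}, $\per(F)\gs|F|$ for all $F\subset\Omega$, and every non-empty set with equality satisfies $C_0\subset F\subset C_1$. As the particle $\Omega_s$ we take a disc compactly contained in $\Omega\setminus\overline{C_1}$. There is room for it near a left corner of the square.

\textbf{Step 2. The solutions of Problem \ref{pr:1}.}
Define $L$ with $\lambda=1$ and $\Lambda=1+\per(\Omega_s)/|\Omega_s|$. Let $1_F\in\cV$ be non-zero. A bounded set containing a disc has at least its perimeter, so $L(1_F)\gs0$, with equality only for $F=\Omega_s$. Also $L(-1_F)=\per(F)-|F|+\Lambda|F\cap\Omega_s|\gs0$, with equality for $F=C_\ell$. Hence $L\gs0$ on $\cV$, with equality at $1_{\Omega_s}/|\Omega_s|-1_{C_0}/|C_0|\in\BV_\diamond$. So $L$ is the functional of Lemma \ref{lem:cone}.

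We check that the $C_\ell$ are the only non-empty sets $F$ with $-1_F\in\cK$. We know that $C_0\subset F\subset C_1$. Suppose that $x\in\partial F\cap S_\ell$. By Lemma \ref{lem:reg}, each of $F$ and $C_\ell$ coincides near $x$ with a unit disc. The union $F\cup C_\ell$ is a level set of $-1_F-1_{C_\ell}\in\cK$ and so has $C^1$ boundary, which forces the two discs to be equal. Thus $\partial F\cap S_\ell$ is open and closed in $S_\ell$. It follows that $S_\ell\subset\partial F$, with $F$ on the side of smaller $\ell$. This can happen for at most one $\ell$, and so $F=C_\ell$ for some $\ell\in[0,1]$.

The solutions are therefore the functions that equal $1/|\Omega_s|$ on $\Omega_s$, $-b_0$ on $C_0$, $-b(\ell)$ on $S_\ell$ and zero elsewhere, where
\begin{equation}\label{eq:b}
b\text{ is nonincreasing},\qquad0\ls b\ls b_0,\qquad|C_0|\,b_0+2\int_0^1b=1 .
\end{equation}

\textbf{Step 3. Minimization of $\cW$.}
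On the two walls of the tube, $p_-=1+\kappa=1/(1\mp k)$, and on its semicircular end $p_-=0$. The jump at the particle is the same for all solutions. So we have to minimize, under \eqref{eq:b},
\begin{equation}\label{eq:reduced}
M_0\,b_0^{3/2}+\int_0^1\sigma\,b^{3/2},\qquad\sigma:=\sqrt{1-k}+\sqrt{1+k},\quad M_0:=\int_{\partial C_0\cap\partial\Omega}\sqrt{p_-}>0 .
\end{equation}
The curvature $H$ of $\partial C_0$ has integral $2\pi$. By \eqref{eq:curv} and the Cauchy--Schwarz inequality,
\[
M_0^2=\Big(\int_{\partial C_0}\sqrt{1-H}\Big)^2\ls\per(C_0)\big(\per(C_0)-2\pi\big)<|C_0|^2 .
\]
Neither $M_0$ nor $C_0$ depends on $k_0$, so we can take $k_0$ so small that $2/\sigma(0)\ls|C_0|/M_0$.

By H\"older's inequality, the minimizer of \eqref{eq:reduced} among nonnegative $b_0$ and $b$, under the integral constraint alone, is
\[
b_0=\beta\,\frac{|C_0|^2}{M_0^2},\qquad b(\ell)=\frac{4\beta}{\sigma(\ell)^2}=\frac{2\beta}{1+\sqrt{1-k_0^2(1-\ell)^2}},
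\]
with a normalizing constant $\beta>0$. It satisfies $b\ls b_0$, and $b'<0$ on $(0,1)$. So it satisfies all of \eqref{eq:b}, and by Theorem \ref{thm:conv} it describes $u_*$. On $C_1\setminus\overline{C_0}$ this function is smooth and its gradient does not vanish.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AmbFusPal00}
L.~Ambrosio, N.~Fusco, and D.~Pallara.
\newblock \emph{Functions of Bounded Variation and Free Discontinuity Problems}.
\newblock Oxford University Press, 2000.

\bibitem{AnzBal93}
G.~Anzellotti and S.~Baldo.
\newblock Asymptotic development by $\Gamma$-convergence.
\newblock \emph{Appl. Math. Optim.}, 27:105--123, 1993.

\bibitem{Att96}
H.~Attouch.
\newblock Viscosity solutions of minimization problems.
\newblock \emph{SIAM J. Optim.}, 6:769--806, 1996.

\bibitem{BalCraHewHorMal17}
N.~J. Balmforth, R.~V. Craster, D.~R. Hewitt, S.~Hormozi, and A.~Maleki.
\newblock Viscoplastic boundary layers.
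\newblock \emph{J. Fluid Mech.}, 813:929--954, 2017.

\bibitem{ButCarCom07}
G.~Buttazzo, G.~Carlier, and M.~Comte.
\newblock On the selection of maximal Cheeger sets.
\newblock \emph{Differential Integral Equations}, 20:991--1004, 2007.

\bibitem{ChaHoc10}
J.-R. Chazottes and M.~Hochman.
\newblock On the zero-temperature limit of Gibbs states.
\newblock \emph{Comm. Math. Phys.}, 297:265--281, 2010.

\bibitem{EntRus07}
A.~C.~D. van Enter and W.~M. Ruszel.
\newblock Chaotic temperature dependence at zero temperature.
\newblock \emph{J. Stat. Phys.}, 127:567--573, 2007.

\bibitem{FriIglMerPoeSch17}
I.~A. Frigaard, J.~A. Iglesias, G.~Mercier, C.~P\"oschl, and O.~Scherzer.
\newblock Critical yield numbers of rigid particles settling in Bingham fluids and Cheeger sets.
\newblock \emph{SIAM J. Appl. Math.}, 77:638--663, 2017. arXiv:1608.01200.

\bibitem{IglMerSch20}
J.~A. Iglesias, G.~Mercier, and O.~Scherzer.
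\newblock Critical yield numbers and limiting yield surfaces of particle arrays settling in a Bingham fluid.
\newblock \emph{Appl. Math. Optim.}, 82:399--432, 2020. arXiv:1802.07560.

\bibitem{KawFri03}
B.~Kawohl and V.~Fridman.
\newblock Isoperimetric estimates for the first eigenvalue of the $p$-Laplace operator and the Cheeger constant.
\newblock \emph{Comment. Math. Univ. Carolin.}, 44:659--667, 2003.

\bibitem{LeoPra16}
G.~P. Leonardi and A.~Pratelli.
\newblock On the Cheeger sets in strips and non-convex domains.
\newblock \emph{Calc. Var. Partial Differential Equations}, 55:15, 2016.

\bibitem{LeoSar20}
G.~P. Leonardi and G.~Saracco.
\newblock Minimizers of the prescribed curvature functional in a Jordan domain with no necks.
\newblock \emph{ESAIM Control Optim. Calc. Var.}, 26:76, 2020.

\bibitem{Mag12}
F.~Maggi.
\newblock \emph{Sets of Finite Perimeter and Geometric Variational Problems}.
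\newblock Cambridge University Press, 2012.

\bibitem{MosMia65}
P.~P. Mosolov and V.~P. Miasnikov.
\newblock Variational methods in the theory of the fluidity of a viscous-plastic medium.
\newblock \emph{J. Appl. Math. Mech.}, 29:545--577, 1965.

\bibitem{Par11}
E.~Parini.
\newblock An introduction to the Cheeger problem.
\newblock \emph{Surv. Math. Appl.}, 6:9--21, 2011.

\end{thebibliography}
\end{document}
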